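# Latent Causal Graphs via Pairwise Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear causal disentanglement, $d$ latent variables follow a linear causal model and are seen, through an unknown mixing function, in one observational and $d$ interventional contexts. We ask what can be learned if we are told only how far each context is from each other context. For generic Gaussian models with perfect interventions, we show that the $d(d+1)$ Kullback–Leibler divergences determine the latent graph and the magnitude of every edge weight. So do the Rényi divergences of any one order in $(0,1)$, except order $1/2$. The signs of the weights meet a topological obstruction: the models with the same Kullback–Leibler divergences are in bijection with the first cohomology group, mod 2, of the causal partial order. It follows that the graph is identifiable under arbitrary injective measurable mixing, even if each pair of contexts is observed through a different mixing function. To identify the signs for every graph on $d\ge4$ nodes, it is necessary and sufficient to compare $\lfloor d/2\rfloor$ contexts at a time. We recover graphs of bounded in-degree from Rényi divergences in polynomial time, and we show that recovery is NP-hard in general.

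## 1 Introduction

Causal disentanglement explains data by latent variables that influence one another through a causal graph. The variables are seen only through an unknown mixing function, so a single distribution says little about the graph. Interventions change this. Squires et al. (2023) showed that a linear model on $d$ latent variables is identifiable from $d+1$ contexts: one observational context, and one perfect intervention on each variable. Their method, like most that followed, undoes the mixing in order to find the edges.

In this paper, we ask whether the graph can be found from the *distances between the contexts* alone. Two features of their work prompt the question. First, up to scaling, their model on a complete graph has $\binom d2$ edge weights and $d$ intervention strengths. This is exactly one parameter for each of the $\binom{d+1}{2}$ pairs of contexts. Second, they locate the observational context using a pairwise quantity, the rank of a difference of precision matrices. We replace this rank by a divergence. A divergence involves only two contexts and is unchanged by any injective mixing. Tables of distances between perturbations are also a common summary of genetic screens (Peidli et al., 2024).

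Our main result is that the table of divergences generically determines the graph, and determines the weights up to an explicit group of sign changes; see Section 3.2. In Section 3.3, we find exactly which contexts must be compared to detect a given sign change, and we show that the symmetric Rényi divergence does not suffice. Section 4 treats stability and hardness.

### 1.1 Motivating Example

Let $Z_2=N_2$ and $Z_1=Z_2+N_1$, with independent $N_1\sim\mathcal N(0,1)$ and $N_2\sim\mathcal N(0,4)$. Context $0$ is observational, and context $k\in\{1,2\}$ replaces $Z_k$ by an independent standard normal. Let $D_{k\ell}$ be twice the Kullback–Leibler (KL) divergence of context $k$ from context $\ell$. Under any injective mixing,

$$
D=\begin{bmatrix}0&4&3-\log4\\ 4&0&7-\log4\\ \log4-\tfrac34&\log4+\tfrac14&0\end{bmatrix}.
$$

We have $D_{12}=D_{10}+D_{02}$, whereas $D_{21}=D_{20}+D_{01}-3$. The failure of additivity reveals that $Z_2$ is an ancestor of $Z_1$. In larger graphs, the difficulty is to tell parents from other ancestors. The defects give a system of quadratic equations that can have exponentially many solutions.

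Some information is lost. Let $Z_3,Z_4$ be independent, and consider the two models

$$
Z_1=Z_3+Z_4+N_1,\qquad Z_2=Z_3\pm Z_4+N_2 .
$$

They are not rescalings of each other, since the correlation of $Z_1$ and $Z_2$ differs in magnitude. Yet they have the same table of KL divergences. We show that all generic ambiguity is of this kind.

### 1.2 Related Work

**Identifiability from interventions.** The closest results are those of Squires et al. (2023) and of Buchholz et al. (2023), who allow nonlinear mixing of Gaussian latent variables. Other work treats nonparametric latent models (von Kügelgen et al., 2023; Varıcı et al., 2025), non-injective linear mixing (Leyes Carreno et al., 2024), and logarithmically many contexts (Lee et al., 2026). These results use distributions or moments observed through one mixing function shared by all contexts. We identify the graph from much less; see Table 1. In exchange, unlike Buchholz et al., we assume generic parameters and no mean shifts. We do not recover the mixing function, on which the table does not depend.

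| | Mixing | Shared by | Input | Identified |
|---|---|---|---|---|
| Squires et al. (2023) | Linear, injective | All contexts | Covariances | Graph, weights, mixing |
| Buchholz et al. (2023) | Differentiable embedding | All contexts | Distributions | Graph, weights, mixing |
| Leyes Carreno et al. (2024) | Linear, generic | All contexts | Higher cumulants | Graph, weights, mixing |
| This paper | Measurable, injective | Two contexts at a time | $d(d+1)$ numbers | Graph, weights up to twists |

*Table 1: Linear latent models with one perfect intervention per node.*

**Structure without disentanglement.** Jiang and Aragam (2023) learn latent graphs under graphical conditions on the measurement model. Xu and Zhang (2026) assemble a latent causal order from fragments held by different clients. Xu et al. (2024) use the invariance of KL divergences under mixing to test whether two perturbations share a target, which requires a double perturbation. Additivity of KL divergences is the Pythagorean relation of Csiszár (1975). Janzing et al. (2012) use it to orient a pair of observed variables. To our knowledge, no earlier work recovers a latent graph from the divergences between single interventions.

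**Reconstruction from pairwise data.** Our use of algebraic independence follows rigidity theory (Connelly, 2005), and our hardness proof is modeled on those of distance geometry (Saxe, 1979). Our sign changes are multiplicative automorphisms of an incidence algebra (Stanley, 1970). Recovering magnitudes from pairs and signs from cycles is familiar from determinantal point processes (Urschel et al., 2017). The chordless cycle argument in Theorem 3 goes back to Camion (1965).

## 2 Setup

We index contexts by $\{0\}\cup[d]$, with context $0$ observational. We name each latent node after the context that targets it. Thus neither the targets nor a causal order are assumed known.

**Assumption 1.**

(a) **Linear Gaussian latent model:** $\mathcal G$ is a directed acyclic graph on $[d]$. In context $0$, we have $Z=AZ+N$, where $A_{ij}\neq0$ if and only if $j\to i$, and the $N_i\sim\mathcal N(0,\omega_i)$ are independent, with $\omega_i>0$.

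(b) **Perfect interventions:** Context $k\in[d]$ replaces the equation for $Z_k$ by $Z_k=\xi_k$, where $\xi_k\sim\mathcal N(0,s_k)$ is independent of the other noise variables and $s_k>0$.

(c) **Injective observations:** $X=f(Z)$ for an injective Borel map $f:\mathbb R^d\to\mathbb R^p$.

A *model* is a triple $M=(A,\omega,s)$. Its matrix of *total effects* is $T=(I-A)^{-1}$. A *rescaling* multiplies each $Z_k$ by a nonzero constant, which can be absorbed into $f$. Every model can be rescaled to have any prescribed $s$, and the rescalings that fix $s$ are the sign changes of variables.

Following Squires et al., we write $i\prec j$ if $j$ belongs to the set $\mathrm{an}(i)$ of ancestors of $i$. For a set $S$ of contexts, $\overline{\mathrm{an}}(S)$ consists of the nodes in $S\setminus\{0\}$ and their ancestors.

**Assumption 2.**

(a) **No cancellation:** $T_{ij}\ne0$ whenever $i\prec j$.

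(b) **Generic variances:** The $2d$ numbers $\omega_i,s_i$ are algebraically independent over the field $F$ generated by the entries of $A$.

We call such a model *generic*. For every graph, part (a) holds for almost all weights. For every choice of weights, part (b) holds for almost all variances. We impose Assumption 2 only on the true model. Competing models are arbitrary.

**Definition 1 (The divergence table).** Let $p_k$ be the density of $X$ in context $k$, with respect to a common dominating measure. The *table of order $t\in(0,1]$* has entries

$$
D^t_{k\ell}=\frac{2}{t-1}\log\int p_k^t\,p_\ell^{1-t}\quad(t<1),\qquad D^1_{k\ell}=2\int p_k\log\frac{p_k}{p_\ell}.
$$

These are twice the Rényi and KL divergences. The *affinity* of a set $S$ of contexts is $\int\prod_{k\in S}p_k^{1/|S|}$.

An injective Borel map is a Borel isomorphism onto its image (Kechris, 1995, Corollary 15.2). Hence these quantities do not depend on $f$, and we compute them with $X=Z$.

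**Definition 2 (Twists).** A *twist* assigns a sign $c_{ij}\in\{\pm1\}$ to each pair $i\preceq j$, so that $c_{ij}c_{jk}=c_{ik}$ whenever $i\preceq j\preceq k$. It is *trivial on* $U\subseteq[d]$ if there are signs $\eta_i$ with $c_{ij}=\eta_i\eta_j$ for all $i\preceq j$ in $U$. The *twisted model* $M^c$ has edge weights $c_{ij}A_{ij}$ and the same variances as $M$.

The signs along any directed path from $j$ to $i$ multiply to $c_{ij}$, so $M^c$ has total effects $c_{ij}T_{ij}$. A twist is determined by its values on edges. Hence $M^c$ and $M^{c'}$ are rescalings of each other exactly when $cc'$ is trivial on $[d]$.

The *order complex* of $\prec$ is the simplicial complex whose faces are the chains. Twists are its 1-cocycles mod 2, and trivial twists are its coboundaries. Their quotient is therefore $H^1(\prec;\mathbb Z/2)$. This group vanishes if $\mathcal G$ has a unique source or a unique sink, or if its skeleton is a forest. For the complete bipartite graph with $a$ sources and $b$ sinks, it has $2^{(a-1)(b-1)}$ elements.

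## 3 Identifiability from Divergences

**Theorem 1.** *Let $M$ be generic and let $t\in(0,1]$ with $t\ne1/2$. Up to rescaling, the models with the same table $D^t$ as $M$ are exactly the models $M^c$, where*

(a) *if $t=1$, $c$ is any twist;*

(b) *if $t<1$, $c$ is any twist that is trivial on $\overline{\mathrm{an}}(\{k,\ell\})$ for all $k,\ell$.*

*In particular, $D^t$ determines $\mathcal G$ and, up to rescaling, all variances and all $|A_{ij}|$. For $t=1$, the solutions up to rescaling are in bijection with $H^1(\prec;\mathbb Z/2)$. For $t=1/2$, the table of a generic model need not determine $\mathcal G$, even when $d=2$.*

### 3.1 Preliminaries

For distinct $k,\ell\in[d]$, define

$$
\rho_k=\sum_{j\ne k}T_{kj}^2\omega_j,\qquad \alpha_k=s_k+\rho_k-\omega_k,\qquad \gamma_{k\ell}=\sum_{j\ne k,\ell}T_{kj}T_{\ell j}\omega_j,
$$

$$
\pi_{k\ell}=\alpha_kT_{\ell k}^2-2T_{\ell k}\gamma_{k\ell},\qquad \kappa_{k\ell}=\gamma_{k\ell}^2+\rho_k\omega_kT_{\ell k}^2. \tag{1}
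$$

Here $\rho_k$ is the variance of $Z_k$ explained by its parents, and $\pi_{k\ell}$ is the change in the variance of $Z_\ell$ under intervention $k$. The next three statements hold for all models. We prove them in Appendix A.

**Fact 1.** *Let $w_0,\dots,w_d\in[0,1)$ sum to one. Set $W=\mathrm{diag}(w_1,\dots,w_d)$ and $V_{kj}=T_{kj}\sqrt{\omega_j/s_k}$. Then*

$$
\Big(\int\prod_{k=0}^d p_k^{w_k}\Big)^{-2}=\Phi(w)\prod_{k=1}^d\Big(\frac{s_k}{\omega_k}\Big)^{w_k},
$$

*where $\Phi(w)=\det(I-W)\det\big(I+WV(I-W)^{-1}V^\top\big)$.*

**Proposition 1.** *The KL divergences satisfy*

$$
D^1_{0k}=\frac{\rho_k+\omega_k}{s_k}-1-\log\frac{\omega_k}{s_k},\qquad D^1_{k0}=\frac{\rho_k+s_k}{\omega_k}-1+\log\frac{\omega_k}{s_k}, \tag{2}
$$

$$
D^1_{k\ell}=D^1_{k0}+D^1_{0\ell}+\pi_{k\ell}/s_\ell. \tag{3}
$$

*Let $a,b>0$ with $a+b=1$. If $(w_k,w_0)=(a,b)$, then $\Phi(w)$ equals*

$$
\phi_k(a):=1-a+a\,\omega_k/s_k+a(1-a)\rho_k/s_k. \tag{4}
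$$

*If $(w_k,w_\ell)=(a,b)$ and $T_{k\ell}=0$, then*

$$
\Phi(w)=\phi_k(a)\phi_\ell(b)+\frac{a^2b^2}{s_ks_\ell}\Big(\frac{\omega_k\pi_{k\ell}}{b}-\kappa_{k\ell}\Big). \tag{5}
$$

We mark the quantities of a competing model $\tilde M$ with tildes.

**Lemma 1.** *Let $t\ne1/2$. Suppose $M$ and $\tilde M$ have the same $s$ and the same table $D^t$.*

(a) *We have $\tilde\omega=\omega$ and $\tilde\rho=\rho$, and hence $\tilde\alpha=\alpha$.*

(b) *If $t=1$, then $\tilde\pi=\pi$.*

(c) *If $t<1$ and $T_{k\ell}=\tilde T_{k\ell}=0$, then $\tilde\pi_{k\ell}=\pi_{k\ell}$ and $\tilde\kappa_{k\ell}=\kappa_{k\ell}$.*

### 3.2 Sufficiency

We first check that twists give solutions, and record how to recognize them.

**Proposition 2.** *Let $M$ be generic and let $\tilde M$ have the same $\omega$ and $s$. Then $\tilde M=M^c$ for some twist $c$ if and only if*

$$
\tilde T_{\ell k}^2=T_{\ell k}^2\ \text{ for all }\ell,k,\qquad \tilde T_{\ell k}\tilde T_{kj}\tilde T_{\ell j}=T_{\ell k}T_{kj}T_{\ell j}\ \text{ for all }\ell\prec k\prec j. \tag{6}
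$$

*In that case the two models have the same table $D^1$.*

*Proof.* A twisted model satisfies (6) by Definition 2. Conversely, (6) says that $c_{ij}=\tilde T_{ij}/T_{ij}$, for $i\preceq j$, is a twist, and that all other entries of $\tilde T$ vanish. So $\tilde M$ and $M^c$ have the same total effects, and hence the same weights. Finally, $\rho$ and $\pi$ depend on $T$ only through the products in (6), so (2) and (3) give the last claim. ∎

For the converse, consider row $\ell$ of $T$. Given the rows of the ancestors of $\ell$, the numbers $\pi_{k\ell}$ impose a triangular system of quadratic equations, with two roots at each step. There is one further equation, given by $\rho_\ell$. We show that it excludes every wrong root.

**Proposition 3.** *Let $M$ be generic. If $\tilde M$ has the same $s$ and the same table $D^1$, then $\tilde M$ is a twist of $M$.*

*Proof.* By Lemma 1, the models share $\omega,\rho,\alpha$ and $\pi$. If $\ell\prec k$, then $\pi_{k\ell}$ has degree one in $s_k$ over $F(\omega)$. Hence $\pi_{k\ell}\ne0$, and so $\tilde T_{\ell k}\ne0$ by (1). Thus a topological order of $\tilde{\mathcal G}$ is also one of $\mathcal G$. We relabel the nodes so that $T$ and $\tilde T$ are both upper triangular.

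Let $K_k$ be the field of real numbers that are algebraic over $F(\omega,s_k,\dots,s_d)$, and let $K_{d+1}$ consist of those algebraic over $F(\omega)$. Since $\alpha_k-s_k\in F(\omega)$, Assumption 2(b) gives

$$
\alpha_k\in K_k\setminus K_{k+1}. \tag{7}
$$

We show by downward induction on $\ell$ that $\tilde T_{\ell k}^2=T_{\ell k}^2$ for all $k>\ell$. Write $x_k=T_{\ell k}$ and $y_k=\tilde T_{\ell k}$. The equations $\tilde\pi_{k\ell}=\pi_{k\ell}$ and $\tilde\rho_\ell=\rho_\ell$ read

$$
\alpha_k(y_k^2-x_k^2)=2(y_k\tilde\gamma_{k\ell}-x_k\gamma_{k\ell}),\qquad\text{where }\ \tilde\gamma_{k\ell}=\sum_{j>k}\tilde T_{kj}y_j\omega_j, \tag{8}
$$

$$
\sum_{k>\ell}\omega_k(y_k^2-x_k^2)=0. \tag{9}
$$

By the induction hypothesis, $\tilde T_{kj}=\pm T_{kj}\in F$ for $k>\ell$. Applying (8) for $k=d,d-1,\dots,\ell+1$ shows that $\tilde\gamma_{k\ell}\in K_{k+1}$ and $y_k\in K_k$.

Suppose $y_k^2\ne x_k^2$ for some $k$, and take the smallest such $k$. Then (9) expresses $y_k^2$ in terms of elements of $K_{k+1}$, so $y_k\in K_{k+1}$. Dividing (8) by $y_k^2-x_k^2$ gives $\alpha_k\in K_{k+1}$, contrary to (7). This completes the induction.

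Equation (8) now says that

$$
\sum_{j>k}\big(\tilde T_{\ell k}\tilde T_{kj}\tilde T_{\ell j}-T_{\ell k}T_{kj}T_{\ell j}\big)\omega_j=0 .
$$

The coefficients lie in $F$, so each vanishes. Hence (6) holds. ∎

For $t<1$, there is no additivity from which to read the order. On the other hand, each pair of nodes gives two equations.

**Lemma 2.** *Let $M$ be generic and let $T_{k\ell}=0$. Take $y\in\mathbb R$ and signs $\epsilon_j$ for $j\in\mathrm{an}(k)$. Suppose that*

$$
\alpha_ky^2-2yg=\pi_{k\ell},\qquad g^2+\rho_k\omega_ky^2=\kappa_{k\ell},\qquad\text{where }\ g=\sum_{j\in\mathrm{an}(k)}\epsilon_j|T_{kj}T_{\ell j}|\,\omega_j. \tag{10}
$$

*Then $y^2=T_{\ell k}^2$, and $y\,\epsilon_j|T_{kj}T_{\ell j}|=T_{\ell k}T_{kj}T_{\ell j}$ for all $j\in\mathrm{an}(k)$.*

*Proof.* The first equation reads $\alpha_k(y^2-T_{\ell k}^2)=2(yg-T_{\ell k}\gamma_{k\ell})$. If $k$ is a source, the right side is zero and $\alpha_k\neq0$, so we are done. Otherwise $\rho_k>0$, and the second equation shows that $y$ is algebraic over $F(\omega)$. Since $\alpha_k$ is transcendental over $F(\omega)$, we get $y^2=T_{\ell k}^2$ and $yg=T_{\ell k}\gamma_{k\ell}$. Now $y\in F$, and we compare the coefficients of each $\omega_j$. ∎

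**Proposition 4.** *Proposition 3 also holds for $D^t$ with $t\in(0,1)$ and $t\ne1/2$.*

*Proof.* The models share $\omega,\rho,\alpha$ by Lemma 1(a). Relabel so that $T$ is upper triangular. We show by downward induction on $k$ that

- (i) $\tilde T_{k\ell}=0$ for all $\ell<k$, and
- (ii) $\tilde T_{\ell k}^2=T_{\ell k}^2$ for all $\ell$.

By (ii) for the nodes $j>k$, we have $\tilde\rho_k=\rho_k=\sum_{j>k}\tilde T_{kj}^2\omega_j$. The remaining terms of $\tilde\rho_k$ are nonnegative, so they vanish. This gives (i).

For $\ell>k$, both sides of (ii) are zero, by (i) for $\ell$. For $\ell<k$, Lemma 1(c) applies. By (i) and the induction hypothesis, $\tilde\gamma_{k\ell}$ has the form of $g$ in (10). Lemma 2 with $y=\tilde T_{\ell k}$ gives (ii), together with the triple products in (6). ∎

This proof yields an algorithm. It cannot store the signs of $T$, which need not be identifiable. Instead it stores $m_{\ell k}=|T_{\ell k}|$ and $\tau_{\ell kj}=\mathrm{sign}(T_{\ell k}T_{kj}T_{\ell j})$.

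---

**Algorithm 1: ID-GraphFromTable**

**Input:** A table $D^t$ with $t\in(0,1)$, $t\neq1/2$. **Output:** The magnitudes $|A_{ij}|$, in units where all $s_k=1$.

1. Compute $\omega$ and $\rho$ as in the proof of Lemma 1(a). Let $U=\varnothing$.
2. While $U\ne[d]$:
   1. Pick $k\notin U$ with $\rho_k=\sum_{j\in U}m_{kj}^2\omega_j$. Let $\mathrm{an}(k)=\{j\in U:m_{kj}\ne0\}$.
   2. For each $\ell\notin U\cup\{k\}$, compute $\pi_{k\ell}$ and $\kappa_{k\ell}$ from (5).
      - If $\pi_{k\ell}=0$, let $m_{\ell k}=0$.
      - Otherwise, list the sign vectors $\epsilon$ on $\mathrm{an}(k)$ with $\epsilon_i\epsilon_j=\tau_{kij}\tau_{\ell ij}$ for all $i\prec j$ in $\mathrm{an}(k)$. Pick one for which (10) has a solution $y>0$. Let $m_{\ell k}=y$ and $\tau_{\ell kj}=\epsilon_j$.
   3. Add $k$ to $U$.
3. For each $\ell$, form the matrix $T'$ on $\overline{\mathrm{an}}(\{\ell\})$ with unit diagonal, $T'_{\ell j}=m_{\ell j}$ for $\ell\prec j$, $T'_{kj}=\tau_{\ell kj}m_{kj}$ for $\ell\prec k\prec j$, and zeros elsewhere. Output the absolute values of row $\ell$ of $I-(T')^{-1}$, extended by zeros.

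---

**Theorem 2.** *Let $M$ be generic, with maximum in-degree $r$. Then Algorithm 1 is correct. It solves $d$ monotone equations in one variable and performs $O(d^4+2^rd^3)$ further exact operations on real numbers.*

*Proof.* All steps commute with positive rescalings, so we may analyze them in the units of $M$. We claim that $U$ always contains the ancestors of its elements and that all stored values are correct.

Suppose this holds at the start of a round. The test in step 2.1 then holds exactly when $\mathrm{an}(k)\subseteq U$. Such a node $k$ exists, and $T_{k\ell}=0$ in step 2.2. By genericity, $\pi_{k\ell}\ne0$ if and only if $\ell\prec k$. In that case the true signs $\epsilon_j=\tau_{\ell kj}$ are on the list, and they solve (10) with $y=|T_{\ell k}|$. By Lemma 2, there is no other solution with $y>0$. This proves the claim.

In step 3, we have $T'_{kj}=\eta_k\eta_jT_{kj}$, where $\eta_j=\mathrm{sign}(T_{\ell j})$. Inverting $T$ commutes with restricting it to a set closed under ancestors, so the output is $|A_{\ell j}|$.

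The constraints in step 2.2 fix $\epsilon$ up to one sign on each connected component of the comparability graph of $\mathrm{an}(k)$. Each component contains a parent of $k$, so the list has at most $2^r$ members. Each pair $(k,\ell)$ therefore costs $O(d^2+2^rd)$ operations, and step 3 costs $O(d^4)$. ∎

### 3.3 Worst-case Necessity

We now determine which contexts must be compared to detect a twist. If any statistic of a set of contexts that is invariant under mixing detects it, then the affinity does.

We use the theorem of Harary (1953): the edge signs of an undirected graph have the form $\eta_u\eta_v$ if and only if the product of signs around every cycle is positive.

**Theorem 3.** *Let $M$ be generic, let $c$ be a twist, and let $S$ be a set of at least two contexts. The following are equivalent.*

(a) *The twist $c$ is trivial on $\overline{\mathrm{an}}(S)$.*

(b) *One invertible linear map sends the law of $Z$ under $M$ to its law under $M^c$, in every context of $S\cup\{0\}$.*

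(c) *The affinity of $S$ is the same under $M$ and $M^c$.*

*Proof.* Assume (a), with signs $\eta_i$, and set $\eta_i=1$ outside $\overline{\mathrm{an}}(S)$. Let $E=\mathrm{diag}(\eta)$. In the coordinates of Appendix A, the precision matrices of $M$ are $\Theta_0=I$ and $\Theta_k=I-e_ke_k^\top+v_kv_k^\top$, where $v_k^\top$ is row $k$ of $V$. For $k\in S\setminus\{0\}$, twisting replaces $v_k$ by $\eta_kEv_k$, and hence $\Theta_k$ by $E\Theta_kE$. This gives (b). Affinities are invariant under invertible maps, so (b) implies (c).

Assume (c), and let $w$ be uniform on $S$. Expanding Fact 1 in principal minors and applying the Cauchy–Binet formula gives

$$
\Phi(w)=\det(I-W)\sum_{\substack{L\subseteq S\setminus\{0\},\ J\subseteq[d]\\ |L|=|J|}}\det(T_{L,J})^2\prod_{k\in L}\frac{w_k}{s_k}\prod_{j\in J}\frac{\omega_j}{1-w_j}.
$$

The monomials in $\omega$ and $1/s$ are linearly independent over $F$. Hence twisting preserves every $\det(T_{L,J})^2$ in this sum.

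Form the bipartite graph with a row vertex for each $k\in S\setminus\{0\}$, a column vertex for each $j\in\overline{\mathrm{an}}(S)$, and an edge of sign $c_{kj}$ whenever $k\preceq j$. Suppose it has a negative cycle. A shortest one has no chord, since a chord would split it into two shorter cycles, one of them negative. The minor of $T$ on its rows and columns therefore has exactly two nonzero terms, say $u+v$. Twisting turns this minor into $\pm(u-v)$. Since $uv\neq0$, its square changes, a contradiction.

Thus there are signs with $c_{kj}=\epsilon_k\eta_j$ on all edges. Given $i\preceq j$ in $\overline{\mathrm{an}}(S)$, choose $k\in S\setminus\{0\}$ with $k\preceq i$. Then $c_{ij}=c_{ki}c_{kj}=\eta_i\eta_j$, which gives (a). ∎

In particular, the KL table and one more number, the affinity of all contexts, identify a generic model up to rescaling.

The theorem also covers data gathered in *batches*, for example by different instruments. A batch is a set $S_b$ of at least two contexts, observed through its own unknown injective Borel map $f_b$.

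**Corollary 1.** *Let $M$ be generic.*

(a) *Suppose every pair of contexts lies in some batch. Up to rescaling, the models that reproduce all observed distributions are the $M^c$ with $c$ trivial on every $\overline{\mathrm{an}}(S_b)$. In particular, $\mathcal G$ is identifiable.*

(b) *Suppose the batches are all the sets of $n$ contexts, where $2\le n\le d+1$. Then every generic model on $d$ nodes is identifiable up to rescaling if and only if $n\ge\lfloor d/2\rfloor$.*

*Proof.* (a) The data determine $D^1$ and the affinity of each batch. Proposition 3 and Theorem 3 show that every solution has the stated form. Conversely, the linear map in Theorem 3(b) can be absorbed into $f_b$.

(b) Let $c$ be nontrivial on $[d]$. The comparability graph of $\prec$, signed by $c$, has a negative cycle. Take a shortest one. It is not a triangle, since triangles are chains. No three consecutive vertices satisfy $i\prec j\prec k$, since omitting $j$ would preserve the sign. Hence the cycle alternates up and down. Its lower vertices form a set $S$ with $|S|\le\lfloor d/2\rfloor$, and the cycle lies in $\overline{\mathrm{an}}(S)$. So $c$ is excluded when $n\ge\lfloor d/2\rfloor$.

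Now let $n<q:=\lfloor d/2\rfloor$. Take a cycle of length $2q$ whose vertices are alternately sources and sinks, and add an isolated node if $d$ is odd. Negating one edge gives a nontrivial twist. For each batch, $\overline{\mathrm{an}}(S_b)$ misses a sink of the cycle. It therefore induces a forest, on which the twist is trivial. ∎

Finally, we treat $t=1/2$. This table is symmetric, and is equivalent to the table of Hellinger distances.

**Proposition 5.** *There is a nonempty open set of models with graph $2\to1$, each of which has the same table $D^{1/2}$ as a model with graph $1\to2$.*

*Proof.* Take the graph $2\to1$ and rescale so that $s=(1,1)$. The table is equivalent to the numbers $h_k=\exp(D^{1/2}_{0k}/2)$ and $\delta=\exp(D^{1/2}_{12}/2)-h_1h_2$. By Fact 1, (4) and (5),

$$
h_1=\frac{2+2\omega_1+\rho_1}{4\sqrt{\omega_1}},\qquad h_2=\frac{1+\omega_2}{2\sqrt{\omega_2}},\qquad \delta=\frac{(1-\omega_2)\rho_1}{8\sqrt{\omega_1\omega_2}}.
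$$

The map $(\omega_1,\omega_2,\rho_1)\mapsto(h_1,h_2,\delta)$ has invertible Jacobian at $(\frac14,\frac14,0)$. Near this point, $\delta>0$ exactly when $\rho_1>0$. So the models with graph $2\to1$ realize every point with $\delta>0$ in a small ball around $(\frac54,\frac54,0)$. This half ball is invariant under exchanging $h_1$ and $h_2$. Hence the models with graph $1\to2$ realize it too. ∎

*Proof of Theorem 1.* Rescale the competing model to have the same $s$ as $M$. Part (a) follows from Propositions 2 and 3.

For (b), every solution is some $M^c$, by Proposition 4. Any two nodes can be named $k,\ell$ so that $T_{k\ell}=0$ in both $M$ and $M^c$. By Lemma 1, Fact 1 and (5), the two models give $\{k,\ell\}$ the same affinity. So $c$ is trivial on $\overline{\mathrm{an}}(\{k,\ell\})$, by Theorem 3. Conversely, such a twist preserves every entry of the table, by Theorem 3(b).

The claim for $t=1/2$ follows from Proposition 5, since a nonempty open set contains generic models. ∎

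## 4 Stability and Hardness

Our proofs use algebraic independence, but the conclusion persists under small errors in the table.

**Proposition 6.** *Let $M$ be generic and $t\ne1/2$. Let $M^{(n)}$ be models, with the same $s$ as $M$, whose tables converge to that of $M$. Then $|A^{(n)}_{ij}|\to|A_{ij}|$ for all $i,j$.*

*Proof.* By (2), or by Fact 1 and (4), a bound on $D^t_{0k}$ confines $\omega_k$ to a compact subset of $(0,\infty)$ and bounds $\rho_k$. Hence the matrices $T^{(n)}$ are bounded. Every subsequence has a further subsequence that shares a topological order and converges to a model. By continuity, this model has the same table as $M$. It is a twist of $M$, by Propositions 3 and 4. ∎

Thus, given consistent estimates of the divergences, fitting the nearest table and applying a sufficiently small fixed threshold recovers $\mathcal G$ consistently.

For a generic model, (3) yields the transitive closure of $\mathcal G$ in $O(d^2)$ operations. Finding the edges is harder in the worst case. In the next statement, a table is given exactly, through the integers $s,\omega,\rho,\pi,\kappa$ that enter the formulas of Proposition 1.

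**Proposition 7.** *Let $t\ne1/2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm takes the table $D^t$ of a model with integer parameters and returns the graph of some model with that table.*

*Proof.* We reduce from Subset Sum, which is NP-complete (Karp, 1972). Its input is a list of integers $\omega_3,\dots,\omega_d$ and a target $b$. After doubling, we may assume all $\omega_j\ge2$. Write $\omega(J)=\sum_{j\in J}\omega_j$, and let $\bar\omega$ be the sum of the whole list.

For $J\subseteq\{3,\dots,d\}$, let $M_J$ have sources $3,\dots,d$, all $s_k=1$, $\omega_1=\omega_2=1$, and

$$
Z_2=\sum_{j\ge3}Z_j+N_2,\qquad Z_1=Z_2-2\sum_{j\in J}Z_j+N_1 .
$$

For $j\ge3$, we have $T_{1j}=-1$ if $j\in J$, and $T_{1j}=1$ otherwise. Hence $\rho_2=\bar\omega$, $\rho_1=\bar\omega+1$, and $\gamma_{12}=\gamma_{21}=\bar\omega-2\omega(J)$. All other $\rho_j$ and $\gamma_{k\ell}$ vanish. So $\rho,\pi,\kappa$ depend on $J$ only through $\omega(J)$. In particular, $\pi_{j1}=\pi_{j2}=1-\omega_j$ and $\pi_{21}=4\omega(J)-\bar\omega$.

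Let $\tilde M$ have the same $s$ and table as $M_J$, and apply Lemma 1. Each $j\ge3$ has $\tilde\rho_j=0$, so $\tilde T_{ji}=0$ for $i\ne j$. Then $\pi_{j1}$ and $\pi_{j2}$ give $\tilde T_{1j}^2=\tilde T_{2j}^2=1$. Next, $\rho_2$ gives $\tilde T_{21}=0$, and $\rho_1$ gives $\tilde T_{12}^2=1$. After sign changes of variables, $\tilde T_{12}=\tilde T_{2j}=1$, so $\tilde M=M_{J'}$ for some $J'$. Finally, $\pi_{21}$ gives $\omega(J')=\omega(J)$.

To decide an instance, write down the input with $b$ in place of $\omega(J)$ and run the algorithm up to its time bound. A subset with sum $b$ exists if and only if the algorithm returns a graph in which the parents $j\ge3$ of node $1$ form one. ∎

The same family shows that a bound on the parameters does not give good conditioning. Take $n$ sources with variances in $[2,3]$. Two subsets have sums within $3n/(2^n-1)$ of each other. The two graphs differ, but their KL tables agree to within $12n/(2^n-1)$.

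## 5 Discussion

We showed that the divergences between contexts generically determine a linear Gaussian latent graph, and we described exactly what they leave undetermined. Appendix B treats an unknown observational context, soft interventions, and non-Gaussian noise under linear mixing. Several questions remain open.

**Efficient use of KL divergences.** Algorithm 1 needs $\kappa$, which the KL table does not supply. We do not know whether graphs of bounded in-degree can be recovered from $D^1$ in polynomial time.

**Mean shifts.** If intervention $k$ also has mean $\mu_k$, then $\rho_k$ is replaced by $\rho_k+\mu_k^2$ in (2). Equation (9) is then lost, and our proof does not apply.

**Statistical analysis.** Our results concern population divergences, and we report no experiments. Divergences can be hard to estimate in high dimensions, and Proposition 6 gives no rate. It would be useful to know the precision required for sparse graphs.

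## A Proofs of the Preliminaries

In every context, write $N=(I-A)Z$, so that $Z=TN$. In context $k\in[d]$, the variables $N_j$ for $j\neq k$ and $(TN)_k=\xi_k$ are independent, with variances $\omega_j$ and $s_k$.

*Proof of Fact 1.* In the coordinates $N_j/\sqrt{\omega_j}$, the precision matrices are $\Theta_0=I$ and $\Theta_k=I-e_ke_k^\top+v_kv_k^\top$, where $v_k^\top$ is row $k$ of $V$. This is the rank-two identity of Squires et al. (2023, Proposition 1). We have $\det\Theta_k=V_{kk}^2=\omega_k/s_k$. The Gaussian integral gives

$$
\int\prod_kp_k^{w_k}=\det\Big(\sum_kw_k\Theta_k\Big)^{-1/2}\prod_k(\det\Theta_k)^{w_k/2}.
$$

Finally, $\sum_kw_k\Theta_k=I-W+V^\top WV$. Its determinant is $\Phi(w)$, by the identity $\det(I+PQ)=\det(I+QP)$. ∎

*Proof of Proposition 1.* We have

$$
2\log(p_\ell/p_0)=N_\ell^2/\omega_\ell-Z_\ell^2/s_\ell+\log(\omega_\ell/s_\ell).
$$

The variances of $(N_\ell,Z_\ell)$ are $(\omega_\ell,\ \rho_\ell+\omega_\ell)$ in context $0$ and $(\rho_\ell+s_\ell,\ s_\ell)$ in context $\ell$. This gives (2). In context $k\ne\ell$, the variable $N_\ell$ has variance $\omega_\ell$, so

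$$
D^1_{k\ell}-D^1_{k0}-D^1_{0\ell}=(\mathbb E_0-\mathbb E_k)\big[2\log(p_\ell/p_0)\big]=\frac{\mathrm{Var}_k(Z_\ell)-\mathrm{Var}_0(Z_\ell)}{s_\ell}.
$$

In context $k$, we have $Z_\ell=T_{\ell k}\xi_k+\sum_{j\ne k}(T_{\ell j}-T_{\ell k}T_{kj})N_j$. Acyclicity gives $T_{\ell k}T_{k\ell}=0$. Expanding the variance then shows that the numerator is $\pi_{k\ell}$. This gives (3).

Let $C=V(I-W)^{-1}V^\top$. In both remaining cases, $s_kC_{kk}=\omega_k/b+\rho_k$, so $1+aC_{kk}=\phi_k(a)/b$. In the first case $\Phi(w)=b(1+aC_{kk})$, which gives (4). In the second case, write $x=T_{\ell k}$. Then

$$
1+bC_{\ell\ell}=\frac{\phi_\ell(b)}a+\frac{a\,\omega_kx^2}{s_\ell},\qquad C_{k\ell}=\frac{\gamma_{k\ell}+\omega_kx/b}{\sqrt{s_ks_\ell}}.
$$

Since $\Phi(w)=ab\big[(1+aC_{kk})(1+bC_{\ell\ell})-abC_{k\ell}^2\big]$, we obtain

$$
\Phi(w)=\phi_k(a)\phi_\ell(b)+\frac{a^2b^2}{s_ks_\ell}\Big[\frac{s_k\phi_k(a)\,\omega_kx^2}{b^2}-\Big(\gamma_{k\ell}+\frac{\omega_kx}b\Big)^2\Big].
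$$

Substituting $s_k\phi_k(a)=\omega_k+b\alpha_k-b^2\rho_k$ turns the bracket into $\omega_k\pi_{k\ell}/b-\kappa_{k\ell}$. This gives (5). ∎

*Proof of Lemma 1.* For (a), rescale so that $s_k=1$, and write $\omega,\rho,\phi$ for $\omega_k,\rho_k,\phi_k$.

Let $t=1$ and fix $D^1_{0k}$. By (2), $\rho=D^1_{0k}+1-\omega+\log\omega$. This is strictly concave in $\omega$. So the set where $\rho\ge0$ is an interval, with $\rho>0$ in its interior. Along this interval, the derivative of $D^1_{k0}$ with respect to $\omega$ is $-\rho/\omega^2$. Hence $D^1_{k0}$ determines $\omega$, and then $\rho$.

Let $t<1$. By Fact 1, the table gives $q_1=\phi(t)\omega^{-t}$ and $q_2=\phi(1-t)\omega^{t-1}$. Fix $q_1$. Then $t(1-t)\rho=q_1\omega^t-(1-t)-t\omega$, which is again strictly concave in $\omega$. Moreover,

$$
q_2=q_1\omega^{2t-1}+(2t-1)(1-\omega)\omega^{t-1},\qquad \frac{dq_2}{d\omega}=(2t-1)\,t(1-t)\,\omega^{t-2}\rho .
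$$

Since $t\ne1/2$, the value $q_2$ determines $\omega$, and then $\rho$.

Part (b) follows from (3). For (c), the entries $D^t_{k\ell}$ and $D^t_{\ell k}$ give $\omega_k\pi_{k\ell}/b-\kappa_{k\ell}$ for $b=1-t$ and $b=t$, by (a) and (5). These two linear equations are independent, because $t\ne1/2$. ∎

## B Extensions

**Unknown observational context.** Let $d\ge2$ and $t=1$. Call a context $i$ *central* if every pair of other contexts can be named $k,\ell$ so that $D^1_{k\ell}=D^1_{ki}+D^1_{i\ell}$. The observational context of any model is central, by (3) and acyclicity.

In a generic model, no other context is central. If $k\ne0$ were, then applying the definition to a pair $\{0,\ell\}$ would show that $D^1_{0k}+D^1_{k0}$ equals $-\pi_{k\ell}/s_\ell$ or $-\pi_{\ell k}/s_k$. By Assumption 2(b), this would be an identity of rational functions in $\omega$ and $s$. But the sum has a pole at $\omega_k=0$, by (2), while the other two expressions are polynomial in $\omega$. So the KL table identifies the observational context.

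**Soft interventions.** Suppose context $k$ replaces row $k$ of $A$ by row $k$ of a matrix $A^*$ supported on $\mathcal G$, and replaces $\omega_k$ by $s_k$. Then $N=(I-A)Z$ has the laws described in Appendix A, with $T=(I-A^*)(I-A)^{-1}$. The table is therefore that of the perfect-intervention model with total effects $T$. If that model is generic, Theorem 1 recovers the support of $T$. This support is the order $\preceq$, provided that $T_{ij}\neq0$ for all $i\prec j$.

**Non-Gaussian noise.** If $f$ is linear, the noise may be non-Gaussian with finite variance. We replace each context by the centered Gaussian with the same covariance matrix, and apply our results to the table of these Gaussians.
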